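# Explorative Navigation Can Fail to Explore: Traps for a Mobile Sensor That Follows the Largest Gaussian Process Variance

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper proves lower bounds for a mobile sensor that always heads toward the current maximum of a Gaussian process predictive variance. We consider one agent without inertia that keeps all its measurements and replans continuously. For the radial basis kernel on an interval $[-R,R]$, a constant-speed agent started at distance $b>0$ from the center, and not too near an end, shuttles exactly between $-b$ and $b$ until the required accuracy is reached. In length-scale units, with $1\le b=o(R)$, this takes time $\exp\{R^2(2\log(2R/b)-1+o(1))\}$, whereas sweeping the interval takes time $O(R)$. The proof rests on a new comparison inequality for predictive variances. We then show that proportional control can stall the agent permanently. This happens in any dimension, for an open set of starting points, whenever two targets satisfy a balance condition.**

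## I. Introduction

A Gaussian process model tells a mobile sensor where its predictions are least reliable. Oh, Xu, and Choi [1] turned this into a navigation method: at every time step, find the grid location with the largest predictive variance and move toward it. They gave conditions under which a subset of the measurements predicts almost as well as the full set, and they supported the navigation rule by simulation. It is natural to ask whether accurate prediction is enough to guarantee that the rule explores.

The guarantees known to us concern other ways of sampling. Greedy variance maximization converges at known rates when each measurement is taken at the maximizer itself [2], [3]. Planners that choose sensing sites and then route a robot through them can certify a variance threshold [4]–[6]. An agent that replans on the way is covered by neither theory, because approaching a target lowers its variance and may hand the lead to another target. Exploration systems use hysteresis against such goal switching [7], although full commitment to a target can also waste travel [8]. We know of no earlier theorem on what the switching can cost for a Gaussian process.

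In this paper, we first determine the exact trajectory of a constant-speed agent on an interval with the radial basis kernel. If it starts off center and outside a fixed margin of the ends, it turns back at the mirror image of its starting point on every pass. It must therefore learn the rest of the field by extrapolation, and we find the time this takes. We also give a permanent trap at fixed step size, under specified tie-breaking rules. Finally, we prove that proportional control has stable traps in every dimension. These need no symmetry and no tie-breaking convention.

The main tool is an inequality between the predictive variances at two mirror-image locations. For polynomial regression, its analogue follows from Markov's theorem on zeros of orthogonal polynomials [9, Sec. 6.12]. Our proof combines a determinant expansion familiar from determinantal sampling [10] with the Karlin–McGregor formula [11] and the four functions theorem [12], [13]. Chebyshev approximation is a standard tool for noisy extrapolation [14]. The stall resembles chattering in relay feedback systems [15], with the added difficulty that the restoring force fades as data accumulate.

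Throughout, a single agent controls its velocity directly and discards no data. This is the full-measurement benchmark of [1], with the flock reduced to a point and its inertia removed.

## II. Comparing Predictive Variances

### A. Gaussian Processes

Let $z$ be a zero-mean Gaussian process on $\mathbb R^d$ with covariance $K(x,x')=\langle k_x,k_{x'}\rangle$. We assume that $x\mapsto k_x$ is a smooth map into the reproducing kernel Hilbert space $\mathcal H$. Our main example is the radial basis kernel. With the length scale and prior variance as units, it is

$$K(x,x')=e^{-|x-x'|^2/2}.\tag{1}$$

We describe the data by a finite measure $\mu$. A measurement with noise variance $\sigma_w^2$ contributes an atom of mass $\sigma_w^{-2}$ at its location. The predictive covariance and variance are

$$C_\mu(x,x')=\Big\langle k_x,\Big(I+\int k_y\otimes k_y\,d\mu(y)\Big)^{-1}k_{x'}\Big\rangle,\tag{2}$$

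$$V_\mu(x)=C_\mu(x,x)=\sup_{0\ne f\in\mathcal H}\frac{f(x)^2}{\|f\|^2+\int f^2d\mu}.\tag{3}$$

For the rest of this section, let $d=1$ and let $K$ be (1). Taking $f=k_x$ gives

$$V_\mu(x)\ge\Big(1+\int K(x,y)^2d\mu(y)\Big)^{-1}.\tag{4}$$

For a tuple $X=(x_1,\dots,x_k)$, let $\Delta(X)=\det[K(x_i,x_j)]$. Integrating over increasing tuples, define

$$Z_k=\int\Delta(X)\,d\mu^{k},\qquad N_k(p)=\int\Delta(X,p)\,d\mu^{k},$$

with $Z_0=N_0=1$. Then

$$V_\mu(p)=\frac1Z\sum_{k\ge0}N_k(p),\qquad Z=\sum_{k\ge0}Z_k.\tag{5}$$

For finitely many atoms, (5) follows by writing the Schur complement $V_\mu(p)$ as a ratio of determinants and expanding both in principal minors. The general case follows by approximating $\mu$, since $0\le\Delta\le1$.

### B. A Comparison Inequality

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The four functions theorem [12], [13] states the following. If nonnegative measurable functions on $\mathbb R^k$ satisfy

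$$f_1(X)f_2(Y)\le f_3(X\wedge Y)f_4(X\vee Y)\quad\text{for all }X,Y,$$

then $\int f_1\int f_2\le\int f_3\int f_4$ for every $\sigma$-finite product measure. A function is *log-supermodular* if the hypothesis holds with all four functions equal to it. Products preserve this property. By the theorem, so does integrating out variables.

*Lemma 1:* For increasing $k$-tuples $X,Y$ and any $p$ larger than all their entries,

$$\Delta(X)\,\Delta(Y,p)\le\Delta(X\wedge Y,p)\,\Delta(X\vee Y).\tag{6}$$

*Proof:* Consider independent Brownian bridges on $[0,1]$, the $i$th running from $x_i$ back to $x_i$. By the Karlin–McGregor formula [11], the probability that they never meet is $\Delta(X)$.

The probability that they are in increasing order at the times $j/n$ is a constant times

$$\int\prod_{i}\prod_{j=0}^{n-1}e^{-n(y_{i,j+1}-y_{i,j})^2/2}\prod_{i<k}\prod_{j=0}^{n-1}\mathbf 1\{y_{i,j}<y_{i+1,j}\}\,dy,$$

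where $y_{i,0}=y_{i,n}=x_i$ and the other variables are integrated out. Each factor is log-supermodular, so the integral is log-supermodular in $X$. Let $n\to\infty$ through powers of two. Two bridges that meet almost surely cross, so the probabilities converge to $\Delta(X)$. Thus $\Delta$ is log-supermodular on increasing tuples.

Apply this to $(X,p')$ and $(Y,p)$, and let $p'\to\infty$. Since $\Delta(X,p')\to\Delta(X)$, we obtain (6). ■

*Theorem 1:* Let $\mu\neq0$ have compact support.

(a) To the right of the support, $V_\mu$ is strictly increasing. To the left, it is strictly decreasing.

(b) Let $\nu$ be a symmetric measure on a symmetric set $S\subset(-R,R)$. Suppose that $d\mu=w\,d\nu$, where

$$w(x)w(-y)\le w(y)w(-x)\quad\text{for all }y<x\text{ in }S.\tag{7}$$

This holds, in particular, if $w$ is nonincreasing on $S$. Then

$$V_\mu(R)-V_\mu(-R)\ge\frac1Z\int\big(K(y,-R)^2-K(y,R)^2\big)\,d\mu(y).\tag{8}$$

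*Proof:* (a) In (6), let $X$ be $Y$ shifted left by $s>0$. Translation invariance gives $\Delta(Y,p)\le\Delta(Y,p+s)$. Hence every $N_k$ is nondecreasing to the right of the support, and $N_1(p)=\int(1-K(y,p)^2)d\mu$ is strictly increasing there. Reflection handles the left side.

(b) Put $w=0$ outside $S$, and write $w(X)=\prod_iw(x_i)$ and $\tilde w(X)=\prod_iw(-x_i)$. On increasing tuples, define

$$f_1=\Delta(\cdot)\,w,\qquad f_2=\Delta(\cdot,R)\,\tilde w,\qquad f_3=\Delta(\cdot,R)\,w,\qquad f_4=\Delta(\cdot)\,\tilde w,$$

and let these functions vanish elsewhere. By (6) and (7), the four functions theorem applies. By reflection, the four integrals against $\nu^k$ are $Z_k$, $N_k(-R)$, $N_k(R)$, and $Z_k$. Therefore $N_k(-R)\le N_k(R)$ for every $k$, both sides being zero if $Z_k=0$. Subtract in (5) and keep only the term $k=1$. ■

The integrand in (8) is odd in $y$ and positive for $y<0$. Under (7), extra data on the left therefore make the right end the more uncertain one, however much data has already been collected.

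## III. Lower Bounds for Explorative Navigation

### A. The Navigation Law

Let the region $\mathcal D$ be compact and convex, and let $\mathcal G\subset\mathcal D$ be a finite set of candidate targets. We consider two control laws for an agent at $q$ with target $p$:

- *constant speed*, $F(p,q)=\operatorname{sgn}(p-q)$, for $d=1$;
- *proportional control*, $F(p,q)=\kappa(p-q)$ with $\kappa>0$, for any $d$.

**Algorithm 1** Explorative navigation with all measurements

> Input: period $h$, information rate $\rho>0$, starting point $q\in\mathcal D$
> **while** true **do**
> &emsp;Measure at $q$ with noise variance $1/(\rho h)$.
> &emsp;Choose $p\in\mathcal G$ with the largest predictive variance.
> &emsp;Set $q\leftarrow q+hF(p,q)$.
> **end while**

Continuous replanning is the limit $h\to0$. For a path $q_t$, put $\mu_t=\rho\int_0^t\delta_{q_s}ds$, and write $C_t,V_t$ for (2), (3). Then

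$$\partial_tC_t(x,x')=-\rho\,C_t(x,q_t)\,C_t(q_t,x').\tag{9}$$

A *trajectory* is a Lipschitz path such that, for almost every $t$,

$$\dot q_t\in\operatorname{conv}\{F(p,q_t):p\text{ maximizes }V_t\text{ on }\mathcal G\},$$

where $\operatorname{sgn}0$ may take any value in $[-1,1]$. For $0<\theta<1$, the *exploration time* is

$$T_\theta=\inf\{t:\max_{\mathcal G}V_t\le\theta\}.$$

*Lemma 2:* Trajectories exist from every starting point. If all of them satisfy $T_\theta\ge T$, then the exploration times $T^h_\theta$ of Algorithm 1 satisfy $\liminf_{h\to0}T^h_\theta\ge T$, however ties are broken.

*Proof:* The interpolated paths of Algorithm 1 are uniformly Lipschitz. Any sequence $h\to0$ thus has a subsequence along which they converge locally uniformly. By (2), so do the variances. A candidate that is not a maximizer for the limit path at time $t$ is not chosen near time $t$ once $h$ is small. Hence the limit is a trajectory. If $T_\theta^h\le T'$ along the sequence, the limit has $T_\theta\le T'$. ■

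### B. Navigation at Constant Speed

*Theorem 2:* Consider kernel (1) and constant speed on $\mathcal D=[-R,R]$, with $\pm R\in\mathcal G$ and any $\rho>0$. Let $q_0=-b$, where $0<b<R$ and

$$(R-b)^2\ge\log(15\,\theta^{-3/2}).\tag{10}$$

Up to time $T_\theta$, every trajectory moves back and forth at unit speed between $-b$ and $b$. Moreover,

$$T_\theta\ge\rho^{-1}(\theta^{-1}-1)\,e^{(R-b)^2}.$$

For $\theta=1/2$, condition (10) holds whenever the start is at least two length scales from the ends.

*Proof:* Let $q^*$ be the stated periodic path and $T^*$ its exploration time. We identify the maximizers along $q^*$ for $0<t<T^*$, and then prove uniqueness.

*Step 1: only the ends can be maximizers.* The support of $\mu_t$ is an interval $J\subset[-b,b]$ of some length $\ell$. On $J$, the density lies between $n$ and $2n$ for some $n>0$. By Theorem 1(a), it suffices to exclude points $y\in J$.

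Put $r_0=\sqrt{\theta/2}$, $r=\min(\ell,r_0)$, and $m=nr$. Average the data uniformly over a subinterval of $J$ that has length $r$ and contains $y$. This average has variance at most $1+1/m$, and its covariance with $z(y)$ is at least $e^{-r^2/2}$. Hence

$$1-V_t(y)\ge e^{-r^2}\frac m{1+m}.\tag{11}$$

If $m\ge2/\theta$, then $V_t(y)\le r^2+1/(1+m)<\theta$, so $y$ is not a maximizer. If $m<2/\theta$, the right side of (11) exceeds $m\theta/5$. On the other hand, (4) and (10) give

$$1-V_t(\pm R)\le2n\min(\ell,1)\,e^{-(R-b)^2}\le\frac{2m}{r_0}e^{-(R-b)^2}<\frac{m\theta}5.$$

Again $y$ is not a maximizer.

*Step 2: the end ahead is the maximizer.* Suppose that $q^*$ has completed $j\ge0$ passes and is now at $x\in(-b,b)$, moving right. The density of $\mu_t$ on $[-b,b]$ is $\rho(j+\mathbf 1_{[-b,x]})$, which is nonincreasing. Its symmetric part cancels in (8), leaving

$$V_t(R)-V_t(-R)\ge\frac\rho Z\int_{-b}^{-|x|}\big(K(y,-R)^2-K(y,R)^2\big)dy>0.\tag{12}$$

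Thus $R$ is the unique maximizer during the pass. At the start of the pass, the difference is zero by symmetry. Dividing (12) by $x+b$ and letting $x\downarrow-b$ shows that its time derivative there is strictly positive. Leftward passes follow by reflection.

*Step 3: uniqueness.* Suppose that a trajectory agrees with $q^*$ up to a time $t_0<T^*$. By (9), the variances along it are continuously differentiable, and their values and derivatives at $t_0$ agree with those along $q^*$. There are three cases.

- If $t_0$ is inside a pass, the unique maximizer persists for a short time.
- If $t_0>0$ is a turning time, the two ends are the only maximizers. The strict derivative from Step 2 makes the far end the unique maximizer just afterward.
- If $t_0=0$, all variances are equal, and their derivatives $-\rho K(g,-b)^2$ are uniquely largest at $g=R$.

In each case the agreement extends beyond $t_0$. It therefore lasts until $T^*$, and $T_\theta=T^*$. Finally, (4) gives $V_t(R)\ge(1+\rho t\,e^{-(R-b)^2})^{-1}$ along $q^*$, which proves the bound. ■

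Because the field is analytic, the confined agent eventually learns its values at the ends. The next theorem says when.

*Theorem 3:* In the setting of Theorem 2, fix $\rho$ and $\theta$. Let $R\to\infty$ with $b\ge1$ and $b/R\to0$. Then

$$\log T_\theta=R^2\Big(2\log\frac{2R}b-1+o(1)\Big).$$

*Proof:* Put $\beta=b/R$, $\eta=\beta^{1/3}$, and $\Lambda=R^2(2\log(2/\beta)-1)$. Note that $Rb=o(\eta^2R^2)$ and $\eta\log(1/\beta)\to0$.

Let $\Pi$ be a Poisson variable with mean $R^2$. It deviates from its mean by at least $\eta R^2$ in a given direction with probability at most $e^{-\eta^2R^2/3}$. We also use the expansion of the elements of $\mathcal H$:

$$f(y)=e^{-y^2/2}G(y),\qquad G(y)=\sum_jc_jy^j,\qquad\|f\|^2=\sum_jj!\,c_j^2.$$

*Lower bound.* The function $k_R$ corresponds to $G(y)=e^{Ry-R^2/2}$. Let $k=\lfloor(1-\eta)R^2\rfloor$, and let $P$ interpolate $G$ at the $k$ Chebyshev zeros in $[-b,b]$. The divided differences of order $i$ are at most $e^{Rb-R^2/2}R^i/i!$. By Newton's formula, the coefficient of $y^j$ in $P$ has modulus at most

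$$e^{Rb-R^2/2}\sum_{i\ge j}\frac{R^i}{i!}\binom ijb^{i-j}=e^{2Rb-R^2/2}\frac{R^j}{j!}.$$

Hence $\|e^{-y^2/2}P\|^2\le e^{4Rb}\Pr(\Pi<k)\to0$. The function $f=e^{-y^2/2}(G-P)$ thus satisfies $\|f\|\to1$ and $f(R)\to1$. On $[-b,b]$, the interpolation remainder and $k!\ge(k/e)^k$ give

$$f^2\le4e^{2Rb-R^2}\Big(\frac{(Rb/2)^k}{k!}\Big)^2\le e^{-\Lambda+o(R^2)}.$$

Since $\mu_t$ has mass $\rho t$, (3) shows that $V_t(R)\le\theta$ requires $\log t\ge\Lambda-o(R^2)$.

*Upper bound.* Let $f=e^{-y^2/2}G\in\mathcal H$ be arbitrary, and now put $k=\lceil(1+\eta)R^2\rceil$. Let $P$ interpolate $G$ at the $k$ Chebyshev extreme points $y_1,\dots,y_k$ of $[-b,b]$.

For the monomial $y^j$ with $j\ge k$, the interpolation error at $R$ equals $\prod_i(R-y_i)$ times the complete symmetric polynomial of degree $j-k$ in $y_1,\dots,y_k,R$. The product is at most $R^k$ because the nodes sum to zero. The error is therefore at most $R^j\sum_i\binom{k+i-1}i\beta^i=R^j(1-\beta)^{-k}$ in modulus. By Cauchy–Schwarz,

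$$e^{-R^2/2}|G(R)-P(R)|\le(1-\beta)^{-k}\Pr(\Pi\ge k)^{1/2}\|f\|=o(1)\|f\|.$$

The absolute values of the Lagrange weights at $R$ sum to the Chebyshev polynomial of degree $k-1$ evaluated at $1/\beta$. Hence

$$|P(R)|\le(2/\beta)^k\max_{[-b,b]}|G|.$$

On $[-b,b]$, the function $G$ is within $\tau\|f\|$ of its Taylor polynomial of degree $2k-1$, where $\tau=e^{b^2/2}(e\beta^2/2)^k$. By Legendre expansion, the maximum modulus of that polynomial is at most $2k$ times its root mean square. Along $q^*$, the density of $\mu_t$ is at least $\rho t/(4b)$ once $t\ge2b$. Therefore

$$\max_{[-b,b]}|G|\le2k\,e^{b^2/2}\Big(\frac2{\rho t}\int f^2d\mu_t\Big)^{1/2}+(2k+1)\tau\|f\|.$$

We have $e^{-R^2/2}(2/\beta)^k(2k+1)\tau\to0$. Combining the last three displays with (3) yields

$$V_t(R)\le o(1)+\frac{8k^2e^{b^2-R^2}(2/\beta)^{2k}}{\rho t}=o(1)+\frac{e^{\Lambda+o(R^2)}}t.$$

The same bound holds at $-R$. Before $T_\theta$, the maximum is attained at an end, so $\log T_\theta\le\Lambda+o(R^2)$. ■

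The delay comes from replanning. By (11), a bounded number of full sweeps reaches accuracy $\theta$, which takes time $O(R)$. An agent that travels all the way to each maximizer and waits there for time $1/(\rho\theta)$ finishes within time $|\mathcal G|(2R+1/(\rho\theta))$.

### C. Navigation on a Fixed Grid

When the agent moves from one grid site to the next, the trap can be permanent.

*Theorem 4:* Run Algorithm 1 with kernel (1), constant speed, and any $h,\rho>0$. Let $0\le b<R$ be multiples of $h$, and put $\mathcal G=h\mathbb Z\cap[-R,R]$ and $S=\mathcal G\cap[-b,b]$. Suppose that

$$4\sum_{y\in S}K(y,R)^2<1\tag{13}$$

and that one of the following holds:

(i) the agent starts at $-b$ and skips its move whenever the maximizer is not unique;

(ii) $b=h$, the agent starts at $0$, and ties are broken by a fixed ordering of $\mathcal G$.

Then the agent never leaves $S$. At all times,

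$$V(\pm R)\ge\Pr\{\operatorname{Poisson}((R-b)^2)\ge|S|\}.$$

*Proof:* We verify the sequence of measurement sites by induction. In case (i), it is $-b,\dots,b,b,\dots,-b$, repeated. In case (ii), assuming that $R$ is preferred to $-R$, it is $0,h,0,-h$, repeated.

Along these sequences, the masses $w(y)$ at visited sites are within a factor of four of each other. A visited site has $V(y)\le1/(1+w(y))$, which is less than $V(\pm R)$ by (4) and (13). Theorem 1(a) excludes the other interior sites. Thus only the ends compete.

They tie when $w$ is symmetric. Otherwise $w$ or its reflection satisfies (7): in case (i) $w$ is monotone, and in case (ii) condition (7) reduces to $w(h)\le w(-h)$. Then (8) is strictly positive in favor of the less sampled side. These decisions reproduce the stated sequences.

The variance at $R$ is at least the noise-free variance $\Delta(S,R)/\Delta(S)$. By (6), this ratio cannot increase when the sites are moved right to $b,b+s,\dots,b+(|S|-1)s$, for small $s>0$. As $s\to0$, it tends to the variance given $z(b),z'(b),\dots,z^{(|S|-1)}(b)$. By the power series description of $\mathcal H$ centered at $b$, this is the stated Poisson tail. The end $-R$ is symmetric. ■

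### D. Navigation with Proportional Control

Constant speed preserves the amplitude of the oscillation, whereas proportional control damps it. In this subsection, $K$ is any smooth kernel and $d$ is arbitrary.

Take two candidates and choose coordinates in which they are $p_\pm=(\pm R,0,\dots,0)$. Define

$$\Phi_t(y)=\rho\big(C_t(p_+,y)^2-C_t(p_-,y)^2\big).$$

A point $\bar q$ of the open segment between $p_-$ and $p_+$ is a *balance point* if:

- (B1) $K(p_+,p_+)=K(p_-,p_-)\ge K(g,g)$ for all $g\in\mathcal G$;
- (B2) $\Phi_0(\bar q)=0$ and $\bar a:=\partial_1\Phi_0(\bar q)>0$;
- (B3) $\operatorname{var}(z(g)\mid z(\bar q))<\operatorname{var}(z(p_\pm)\mid z(\bar q))$ for all other $g\in\mathcal G$.

Condition (B1) is automatic for stationary kernels.

*Theorem 5:* Let $\bar q$ be a balance point, and let $\rho,\kappa,\delta>0$. There is an $\epsilon>0$ such that every proportional-control trajectory with $|q_0-\bar q|<\epsilon$ stays within $\delta$ of $\bar q$ forever and converges. Moreover, for all $t\ge0$ and $y\in\mathcal D$,

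$$V_t(y)\ge\operatorname{var}(z(y)\mid z(\bar q))-\delta.$$

Thus, in infinite time, the agent learns little more than the value of the field at one point.

*Proof: Step 1: equations.* Write $q_t=(\xi,q^\perp)$. With spatial derivatives evaluated at $q_t$, set

$$D=V_t(p_+)-V_t(p_-),\quad v=V_t(q_t),\quad u=\Phi_t(q_t),\quad a=\partial_1\Phi_t,\quad\lambda=\frac{\partial_1^2\Phi_t}{a^2}.$$

Suppose for now that only $p_\pm$ are maximizers and that $a>0$. Then $\dot\xi=\kappa(\sigma R-\xi)$, where $|\sigma|\le1$ and $\sigma D=|D|$. Also $s:=|q^\perp|\le\epsilon e^{-\kappa t}$.

By (2), each spatial derivative of $C_t$ is bounded on $\mathcal D$ uniformly in $t$. By (9),

$$\partial_t\Phi_t(y)=-2\rho^2C_t(q_t,y)\big[C_t(p_+,y)C_t(p_+,q_t)-C_t(p_-,y)C_t(p_-,q_t)\big].$$

It follows that, almost everywhere,

$$\begin{aligned}\dot D&=-u,\\ \dot u&=-2\rho vu+a\dot\xi+O(s),\\ \dot a&=-\rho va+\lambda a^2\dot\xi+O(|u|+s).\end{aligned}\tag{14}$$

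In addition, $\frac d{dt}|D|=-\sigma u$ almost everywhere, because $u=0$ at almost every time when $D=0$.

*Step 2: an energy.* Write $O^*(X)$ for a quantity bounded by $Ca^{-A}X$. Here $A$ is one sufficiently large absolute constant, and $C$ is independent of $t$ and $\epsilon$. In particular, $\dot\lambda=O^*(1)$. Define

$$\zeta=\xi-\frac ua,\qquad W=\frac{u^2}{2a}+\frac{\lambda u^3}{6a},\qquad U=\kappa(R|D|-\zeta D),\qquad M=\frac{uD}a.$$

Differentiation using (14) gives

$$\dot\zeta=O^*(|u|+s),\qquad\frac d{dt}(\log a-\lambda u)=-\rho v+O^*(|u|+s),\tag{15}$$

and

$$\begin{aligned}\dot W&=u\dot\xi-\frac{3\rho vu^2}{2a}+O^*(|u|^3+|u|s),\\ \dot U&=-u\dot\xi-\frac{\kappa u^2}a+O^*(|D|(|u|+s)),\\ \dot M&=U-\frac{u^2}a+O^*(|D|(|u|+s)).\end{aligned}$$

The cubic term of $W$ cancels the term $-\lambda u^2\dot\xi/2$ that comes from $\dot a$.

Put $H=u^2/(2a)+U$ and $L=W+U-\kappa M/2$. While $|\zeta|$ stays below $R$ by a fixed margin, we have $u^2+|D|=O(H)$. If also $H\le1$, then

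$$L=H+O^*(H^{3/2}),\qquad\dot L\le-\frac\kappa2H+O^*(H^{3/2}+H^{1/2}s).\tag{16}$$

*Step 3: a bound valid for every path.* Let $\gamma=\kappa/(32A)$. Partition $\mathcal D$ into finitely many cells on which $\|k_x-k_y\|^2\le\gamma/(2\rho)$. Once the agent has spent time $2/\gamma$ in a cell, the average of its data there predicts the field in that cell with mean square error at most $\gamma/\rho$. Hence there is a constant $B$ such that

$$\int_0^t\rho v\le\gamma t+B.\tag{17}$$

*Step 4: continuation.* Consider the maximal time interval on which the following hold:

1. only $p_\pm$ are maximizers for $t>0$;
2. $a\ge\frac12\bar a\,e^{-B-\gamma t}$;
3. $|\zeta-\bar q_1|\le\frac12(R-|\bar q_1|)$;
4. $H\le\epsilon e^{-\kappa t/8}$.

Condition 1 holds on a fixed interval $(0,t_0]$ for all small $\epsilon$. Indeed, by (B1) and (B3), each other candidate either starts with a smaller variance or loses variance strictly faster at first. Conditions 2–4 hold strictly at $t=0$, since $D=0$ and $u=O(\epsilon)$ there. We show that none of the four can be the first to fail.

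By condition 2, $a^{-A}\le Ce^{\kappa t/32}$. For small $\epsilon$, condition 4 and (16) then give $L=(1+O(\epsilon^{1/2}))H$ and

$$\dot L\le-\frac\kappa4L+C\epsilon^{3/2}e^{-\kappa t}.$$

Since $L(0)=O(\epsilon^2)$, we get $H\le C\epsilon^{3/2}e^{-\kappa t/4}$. This strictly improves condition 4.

Every term $O^*(|u|+s)$ is at most $C\epsilon^{1/2}e^{-\kappa t/32}$. Integrating (15) and using (17) therefore strictly improves conditions 2 and 3. It also gives

$$|q_t-q_{t'}|\le C\epsilon^{1/2}e^{-\kappa t'/32}\qquad(t'\le t).\tag{18}$$

Functions in $\mathcal H$ are $C\|f\|$-Lipschitz on $\mathcal D$. By (18), replacing $\mu_t$ with $\rho t\,\delta_{q_t}$ changes the square root of the denominator in (3) by at most $C\epsilon^{1/2}\|f\|$. Condition (B2) implies $K(\bar q,\bar q)>0$. Thus, uniformly in $t$ and $y$,

$$V_t(y)=K(y,y)-\omega K(y,\bar q)^2+O(\epsilon^{1/2}),\qquad\omega=\frac1{K(\bar q,\bar q)+1/(\rho t)}.\tag{19}$$

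In the main term of (19), the lead of $p_\pm$ over any other candidate is affine in $\omega$. It is nonnegative at $\omega=0$ by (B1), and positive at $\omega=1/K(\bar q,\bar q)$ by (B3). It is therefore bounded away from zero for $t\ge t_0$, so condition 1 persists.

All four conditions thus hold forever, and (18) and (19) prove the theorem. ■

*Corollary 1:* Consider kernel (1) in any dimension. Suppose that all candidates other than $p_\pm$ lie strictly inside the ball with diameter $p_-p_+$, and let $\theta<1-e^{-R^2}$. Under proportional control, $T_\theta=\infty$ for all starts sufficiently near the midpoint. For these starts, $T^h_\theta\to\infty$ as $h\to0$ under every tie-breaking rule.

*Proof:* At the midpoint, $\Phi_0=0$, $\bar a=4\rho Re^{-R^2}$, and $\operatorname{var}(z(g)\mid z(0))=1-e^{-|g|^2}$. It is therefore a balance point. Apply Theorem 5 and Lemma 2. ■

The hypothesis holds for every interval, obtuse triangle, and non-square rhombus, provided that $\mathcal G$ contains the vertices.

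## IV. Examples

### A. An Interval

Take the parameters used in [1]: prior variance $1$, squared length scale $2$, and grid spacing $0.5$. Let the region be $[-10,10]$. For $b\le8$, the sum in (13) is at most

$$\sum_{j\ge0}e^{-(2+j/2)^2/2}<0.2.$$

So an agent that moves one site per step and waits on ties never gets farther from the center than it began, from any grid start in $[-8,8]$.

If it starts at $-2$, it visits only nine sites. The variance at both ends then stays at least $\Pr\{\operatorname{Poisson}(32)\ge9\}>0.999$ forever.

### B. A Square

A square does not satisfy Corollary 1, because its four corners lie on one circle. Two earlier measurements remove this degeneracy.

Let the corners be $p_\pm=(\pm R,0)$ and $c_\pm=(0,\pm R)$, all in $\mathcal G$. Let $K$ be kernel (1) conditioned on one reading at each of $c_\pm$, with noise variance $\sigma_w^2$. We check that the center is a balance point.

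The sum of the two readings has covariance $2e^{-(|y|^2+R^2)/2}\cosh(Ry_2)$ with $z(y)$. On the square, this is smallest at $p_\pm$. The difference of the readings is uncorrelated with their sum and with the field on the first axis. This gives (B1), as well as

$$K(p_\pm,(y,0))=e^{-(R^2+y^2)/2}(e^{\pm Ry}-\alpha),\qquad\alpha=\frac{2e^{-R^2}}{1+e^{-2R^2}+\sigma_w^2}<1,$$

which gives (B2).

Once $z(0)$ is known, the two readings carry no information about $z(p_\pm)$, whose variance is then $1-e^{-R^2}$. Every other candidate is closer to the center or has its own reading, so (B3) holds. By Theorem 5, an agent with proportional control that starts near the center of this square stalls there.

## V. Conclusions

We have shown that exact prediction does not guarantee exploration for an agent that continually steers toward the largest predictive variance. On an interval with the radial basis kernel, constant speed gives an exploration time of $\exp\{R^2(2\log(2R/b)-1+o(1))\}$ for $1\le b=o(R)$, although time $O(R)$ is achievable. Proportional control can prevent exploration altogether, in any dimension. A general guarantee for this navigation rule therefore needs a further ingredient, such as commitment to a target.

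Our results do not cover inertia, flocking, discarded measurements, or a square with no initial data, so they do not contradict the simulations in [1]. Lemma 2 gives no rate in $h$, and Theorem 5 gives no explicit size for the trapping neighborhood. It remains open how much inertia or hysteresis is needed to restore linear exploration time.
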